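# Hogwild Gibbs Sampling Lies Between Mean Field and Exact Inference in Attractive Skewed Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact range of the error that stale reads can cause in Gibbs sampling for a class of non-Gaussian models. The models are pairwise exponential-family random fields with finite moments, nonnegative couplings and right-skewed conditional distributions. They include Poisson log-linear and stochastic volatility posteriors under attractive Gaussian priors. The schedule may have arbitrary delays, provided that it keeps updating every variable, eventually discards old values, and does not depend on the sampled values.

We show that the sampler forgets its initial state, and that every increasing directionally convex expectation, including every mean, ends up between its mean field value and its true value. We identify the worst case over schedules exactly, and we show that the skewness condition cannot be dropped. With exact local block samples, the marginals also lie between the true marginals and those of any loopy belief propagation fixed point with finite means.

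## 1 Introduction

In Hogwild Gibbs sampling, processors resample their own variables in parallel using out-of-date values of everyone else's. The method is easy to implement and has worked well in practice [17], but in general it samples the wrong distribution. A user would like to know whether it converges, in which direction it errs, and whether infrequent communication can make it worse than a cheap deterministic approximation.

Johnson, Saunderson and Willsky [7] studied these questions for Gaussians. They proved that generalized diagonal dominance gives stability for every partition and inner iteration schedule, and that a stable process has the correct mean. They left open how far such an analysis extends beyond Gaussians. The obstacle is that nonlinear updates turn errors in dispersion into errors in the mean, which then feed back into the dispersion. Later analyses control this feedback by making stale reads rare. That approach does not reach the regime of [7], where processors perform whole sweeps between synchronizations.

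The main contribution of this paper is a comparison theorem that needs neither small delays nor small interactions. We consider pairwise exponential-family models with finite moments, nonnegative couplings and right-skewed conditionals. Let $f$ be increasing and directionally convex, with polynomial growth. For every value-independent schedule that keeps updating all variables and eventually discards old values, we prove

$$\mathbb E_{\rm MF}f\;\le\;L(f)\;\le\;\liminf_{t}\mathbb Ef(x^{(t)})\;\le\;\limsup_t \mathbb Ef(x^{(t)})\;\le\;\mathbb E_pf. \tag{1.1}$$

Here $p$ is the target, MF is its naive mean field approximation, and $L(f)$ is the limit of an explicit recursion on product distributions. Both $L(f)$ and $\mathbb E_pf$ are optimal bounds. Thus, for these statistics, Hogwild sampling errs in a known direction, and no amount of staleness makes it less accurate than mean field inference.

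The proof compares the entire history of the sampler with a single exact sample, copied once for each time a variable was written. In that copied history stale and fresh reads agree, so the schedule drops out.

Section 2 discusses related work. Section 3 defines the models and the stochastic order, and Section 4 defines the schedules. Section 5 develops the basic tools, and Section 6 proves stability and (1.1). Section 7 treats exact local block samples and shows that skewness is necessary.

## 2 Related work

The closest work is the Gaussian analysis in [7]. Our Theorem 6.4 is a non-Gaussian counterpart of its results on stability and means (Theorem 7.6.7 and Proposition 7.6.1 of the thesis). Our Proposition 7.3 is a counterpart of its covariance correction (Proposition 7.7.4). Unlike [7], we require attractive interactions.

For discrete models, De Sa, Olukotun and Ré [5] bound mixing times and marginal bias using the total influence, chiefly under Dobrushin's condition. Daskalakis, Dikkala and Jayanti [4] extend the bias bounds to functions of all the variables. These bounds grow with the delay and do not give the sign of the error. Lin, Smith and Zhao [10] bound the effect of small perturbations of Gibbs updates under strong spatial mixing, and Terenin, Simpson and Draper [21] modify the sampler with an accept-reject step. We analyze the unmodified sampler when the perturbation need not be small.

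Graph lifts connect parallel sampling with message passing. The two-copy description of synchronous updates goes back at least to Peretto [18]; see also [6, 7]. Gaussian belief propagation has correct means when it converges [23], and it underestimates variances in attractive models [13]. Ruozzi [19] bounds the partition functions of lifts of log-supermodular models. Watanabe [22] compares magnetizations on lifts of ferromagnetic Ising models in nonnegative fields. These results concern undirected models. A general Hogwild schedule produces a directed network, and our fields may have either sign.

Our tools come from the theory of stochastic orders [15]. Propagating directional convexity through a stochastic recursion is a technique of Meester and Shanthikumar [14], and convexity preservation by exponential families is classical [8, 20]. The recursion defining $L(f)$ is the analogue of hard-spin mean field theory [16]. Our contribution is the comparison with a copied exact sample and the resulting sharp bounds over all schedules.

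## 3 Background

### 3.1 Attractive skewed models

We consider the auto-models of Besag [1],

$$p(dx)=\frac1Z\exp\Big\{\tfrac12x^{\mathsf T}Wx+h^{\mathsf T}x\Big\}\prod_{i=1}^n\rho_i(dx_i), \tag{3.1}$$

where $W$ is symmetric with zero diagonal and $h\in\mathbb R^n$. Each $\rho_i$ is a measure on $\mathbb R$, not concentrated at one point, for which $\Lambda_i(\theta)\triangleq\log\int e^{\theta z}\rho_i(dz)$ is finite for all $\theta\in\mathbb R$. We assume throughout that $Z<\infty$ and that $p$ has finite moments of all orders. We also assume that $W$ has no zero row, since isolated variables are sampled exactly.

The conditional distribution of $x_i$ given $x_{\neg i}$ is $P_{i,\theta_i(x)}$, where

$$P_{i,\theta}(dz)\triangleq e^{\theta z-\Lambda_i(\theta)}\rho_i(dz),\qquad \theta_i(x)\triangleq h_i+\sum_jW_{ij}x_j. \tag{3.2}$$

Its mean, variance and third central moment are $\Lambda_i'$, $\Lambda_i''$ and $\Lambda_i'''$.

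We call the model *attractive* if $W\ge0$ entrywise, and *right-skewed* if $\Lambda_i'''\ge0$ on $\mathbb R$ for every $i$. Left-skewed models are handled by the substitution $x\mapsto-x$.

The main examples combine a Gaussian prior with local likelihoods:

$$p(x)\propto\exp\Big\{-\tfrac12x^{\mathsf T}Jx+h^{\mathsf T}x-\sum_i\ell_i(x_i)\Big\},\qquad x_i>c_i\ge-\infty. \tag{3.3}$$

**Lemma 3.1.** *Let $J\succeq0$ have positive diagonal and nonpositive off-diagonal entries. Let each $\ell_i$ be convex on $(c_i,\infty)$ with a concave derivative. If (3.3) is integrable, then it is attractive and right-skewed and has finite moments.*

*Proof.* The matrix $W$ is the negative of the off-diagonal part of $J$, so $W\ge0$. Integrable log-concave densities have exponential tails, which gives the moments.

For skewness we use a sign-change argument, as in [12]. The density of $P_{i,\theta}$ is $\varphi=e^{-V}$ with $V'$ concave. Let $\bar z$ be its mean. The function $V(\bar z+u)-V(\bar z-u)$ vanishes at $0$ and is concave for $0\le u<\bar z-c_i$. Hence $\delta(u)\triangleq\varphi(\bar z+u)-\varphi(\bar z-u)$ is nonpositive up to some $u_0\in[0,\infty]$ and nonnegative afterwards. Also $\int_0^\infty u\,\delta(u)\,du=0$. If $u_0=\infty$, then $\delta=0$ almost everywhere. Otherwise

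$$\Lambda_i'''(\theta)=\int_0^\infty u(u^2-u_0^2)\,\delta(u)\,du\ge0.\qquad\square$$

With hyperparameters fixed, the lemma covers the following likelihoods, for any observations $o_i$ that make the posterior proper.

| Model | Variable $x_i$ | $\ell_i(x_i)$ |
|---|---|---|
| Poisson counts with exposure $E_i$, log link | negative log rate | $E_ie^{-x_i}+o_ix_i$ |
| Stochastic volatility | log variance | $\frac12x_i+\frac12o_i^2e^{-x_i}$ |
| Poisson counts, identity link | rate | $x_i-o_i\log x_i$ on $(0,\infty)$ |
| Gaussian with positivity constraints | signal | $0$ on $(0,\infty)$ |

The matrix $J$ may be singular. In particular it may be a graph Laplacian, which gives the intrinsic autoregressive prior used in disease mapping [2].

### 3.2 Directional convexity

Inequalities between vectors are entrywise. A function $f:\mathbb R^d\to\mathbb R$ is *increasing and directionally convex* if, for every $u\ge0$, the increment $f(x+u)-f(x)$ is nonnegative and nondecreasing in $x$. By telescoping, it suffices to check this along coordinate directions. For smooth $f$ it means that all first and second partial derivatives are nonnegative.

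We write $\mathcal F_d$ for the set of such functions with polynomial growth. For random vectors, or for their laws, we write

$$Y\sqsubseteq Y'\quad\text{if}\quad\mathbb Ef(Y)\le\mathbb Ef(Y')\ \text{ for all }f\in\mathcal F_d .$$

The class contains the coordinates $x_i$, the exceedances $(a^{\mathsf T}x-c)_+$ with $a\ge0$, and all products of such exceedances. For nonnegative variables the order therefore compares all joint moments.

We use two elementary facts. First, the class is closed under composition with affine maps whose linear coefficients are nonnegative. This includes fixing arguments and identifying arguments. Second, every $f\in\mathcal F_2$ satisfies $f(a,b)+f(b,a)\le f(a,a)+f(b,b)$. So if $\xi,\xi'$ are independent and identically distributed with finite moments, then

$$\mathbb Ef(\xi,\xi')\le\mathbb Ef(\xi,\xi). \tag{3.4}$$

## 4 Hogwild Gibbs model

We record every value the sampler writes in a single list $y_1,y_2,\dots$. The first $n$ entries are the initial state $x^{(0)}$, and we set $i(s)=s$ for $s\le n$.

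For each $s>n$, a *schedule* specifies the variable $i(s)$ to be resampled. For each neighbor $j$ of $i(s)$ it also specifies a *source* $\sigma(s,j)<s$, which is an earlier write of variable $j$.

**Algorithm 1** Hogwild Gibbs with a general schedule

```
Initialize (y_1, ..., y_n) ← x^(0)
for s = n+1, n+2, ... do
    i ← i(s)
    θ_s ← h_i + Σ_j W_ij y_σ(s,j)
    y_s ← sample from P_{i,θ_s} using fresh randomness
```

For $t\ge n$, the state $x^{(t)}$ consists of the latest write of each variable among $y_1,\dots,y_t$. The schedule is fixed in advance. A random schedule that is independent of the initial state and the sampling randomness can be handled by conditioning on it.

A schedule is *admissible* if every variable is written infinitely often and every write is read only finitely often. This is the usual model of asynchronous iteration, which originates in [3]. The schedule has *bounded delays* if $s-\sigma(s,j)$ is bounded.

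We measure progress by the *depth* of a write:

$$d(s)\triangleq0\quad(s\le n),\qquad d(s)\triangleq1+\min_jd(\sigma(s,j))\quad(s>n). \tag{4.1}$$

In an admissible schedule, induction on $k$ shows that only finitely many writes have depth at most $k$. Hence $d(s)\to\infty$.

Sequential Gibbs sampling is the case where every source is the latest write. The bulk-synchronous sampler of [7] is also a special case, for any partitions and any positive inner iteration counts $q(t,k)$, even if they change over time. After $k$ outer iterations, all of its current values have depth at least $k$.

## 5 Analysis setup

In this section and in Sections 6.1–6.3, the model is attractive and right-skewed. We first show that the existence of the target forces a weak form of diagonal dominance.

**Lemma 5.1.** *Let $v_i\triangleq\sup_\theta\Lambda_i''(\theta)$.*

*(1) Each $v_i$ is finite, and there is an $r>0$ with $v_i(Wr)_i\le r_i$ for all $i$.*

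*(2) For every $M\in\mathbb R$, the matrix $\operatorname{diag}(\Lambda_i''(M))\,W$ has spectral radius less than one.*

*Proof.* Each $\Lambda_i'$ is convex and strictly increasing, so it tends to $+\infty$. Jensen's inequality, applied under the product measure $\prod_iP_{i,\theta_i}$ with means $z_i=\Lambda_i'(\theta_i)$, gives

$$\log Z\ge\tfrac12z^{\mathsf T}Wz+h^{\mathsf T}z-\sum_i\Lambda_i^*(z_i),$$

where $\Lambda_i^*$ is the convex conjugate of $\Lambda_i$. Its second derivative is $1/\Lambda_i''(\theta_i)$, which tends to $1/v_i$ as $z_i\to\infty$. Put $z=cu$ with $u>0$, divide by $c^2$, and let $c\to\infty$. By continuity we obtain

$$u^{\mathsf T}Wu\le\sum_iu_i^2/v_i\qquad\text{for all }u\ge0. \tag{5.1}$$

If $v_i=\infty$, choose $j$ with $W_{ij}>0$. Then $u=e_i+\epsilon e_j$ contradicts (5.1) for small $\epsilon$. So all $v_i$ are finite, and (5.1) says that $\operatorname{diag}(v)W$ has spectral radius at most one. The Perron vectors of the connected components supply $r$.

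For (2), note that $\Lambda_i''$ is analytic and nondecreasing. So either $\Lambda_i''(M)<v_i$, or $\Lambda_i''$ is constant and $\rho_i$ is Gaussian. On a component containing an index of the first kind, irreducibility makes the spectral radius strictly smaller than that of $\operatorname{diag}(v)W$. On an entirely Gaussian component, $Z<\infty$ forces $\operatorname{diag}(v)^{-1}-W\succ0$. $\square$

In particular, $\Lambda_i'$ is Lipschitz, and $P_{i,\theta}$ is sub-Gaussian about its mean with variance proxy $v_i$. Its moments therefore grow at most polynomially in $\theta$.

Next we show that a Gibbs update preserves our class of test functions. The argument is a version of the classical one for exponential families [8, 20].

**Lemma 5.2.** *If $f\in\mathcal F_{d+1}$, then $g(y,\theta)\triangleq\int f(y,z)\,P_{i,\theta}(dz)$ belongs to $\mathcal F_{d+1}$.*

*Proof.* Polynomial growth follows from the preceding remark, and the conditions involving only $y$ survive integration.

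Let $\xi\sim P_{i,\theta}$. For nondecreasing $\psi$ of polynomial growth,

$$\frac{d}{d\theta}\mathbb E\psi(\xi)=\operatorname{Cov}(\psi(\xi),\xi)\ge0.$$

Taking $\psi=f(y,\cdot)$ shows that $g$ increases in $\theta$. Taking $\psi=f(y+u,\cdot)-f(y,\cdot)$ with $u\ge0$ gives the condition on mixed increments.

It remains to prove convexity in $\theta$. Let $\psi=f(y,\cdot)$, which is increasing and convex. Write $\bar z$, $w$ and $\kappa$ for the mean, variance and third central moment of $\xi$. The quadratic

$$Q(z)\triangleq(z-\bar z)^2-w-\frac\kappa w(z-\bar z)$$

is orthogonal to all affine functions under $P_{i,\theta}$, and it has two distinct real roots. Let $l$ be the affine function that agrees with $\psi$ at those roots. Convexity gives $(\psi-l)Q\ge0$ everywhere, so $\mathbb E[\psi(\xi)Q(\xi)]\ge0$. Since $\kappa\ge0$,

$$\frac{d^2}{d\theta^2}\mathbb E\psi(\xi)=\mathbb E\big[\psi(\xi)\big((\xi-\bar z)^2-w\big)\big]=\mathbb E[\psi(\xi)Q(\xi)]+\frac\kappa w\operatorname{Cov}(\psi(\xi),\xi)\ge0.\qquad\square$$

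Finally we define the approximations that will serve as lower bounds. The *mean field equations* are

$$m_i=\Lambda_i'(\theta_i(m)),\qquad i=1,\dots,n. \tag{5.2}$$

Given a solution $m$, define product measures

$$\nu^{(0)}\triangleq\delta_m,\qquad\nu^{(k+1)}\triangleq\bigotimes_{i=1}^n\int P_{i,\theta_i(z)}\,\nu^{(k)}(dz). \tag{5.3}$$

The measure $\nu^{(1)}$ is the naive mean field approximation, and we write $\mathbb E_{\rm MF}$ for expectation under it. Each later step resamples every variable using its own independent draws of its neighbors.

**Lemma 5.3.** *The equations (5.2) have a unique solution, and $\nu^{(k)}\sqsubseteq\nu^{(k+1)}$ for all $k\ge0$.*

*Proof.* Let $\Phi$ be the increasing map on the right of (5.2), and let $\mu$ be the mean of $p$. Jensen's inequality gives $\Phi(\mu)\le\mu$, so $\Phi$ preserves $\{z\le\mu\}$. By Lemma 5.1(2), on any set of the form $\{z\le z_0\}$ the map $\Phi$ contracts some weighted max norm. This proves existence and uniqueness.

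Two product measures are ordered whenever their marginals are, as one sees by changing one factor at a time. Jensen's inequality then gives $\nu^{(0)}\sqsubseteq\nu^{(1)}$. By Lemma 5.2, the recursion (5.3) preserves the order. $\square$

We can therefore define, for $f\in\mathcal F_n$,

$$L(f)\triangleq\lim_{k\to\infty}\mathbb E_{\nu^{(k)}}f\;\ge\;\mathbb E_{\rm MF}f. \tag{5.4}$$

## 6 Convergence and the range of errors

### 6.1 Comparing histories

An induction on the current state cannot work, because future updates may read any earlier write. We instead bound the joint distribution of all writes.

**Proposition 6.1.** *Let $X\sim p$. Suppose $x^{(0)}$ has finite moments and $x^{(0)}\sqsubseteq X$. Then, for every schedule and every $t\ge n$,*

$$(y_1,\dots,y_t)\sqsubseteq(X_{i(1)},\dots,X_{i(t)}). \tag{6.1}$$

*Proof.* The case $t=n$ is the hypothesis. Let $t>n$, $i=i(t)$ and $f\in\mathcal F_t$, and define $g$ as in Lemma 5.2. The parameter $\theta_t$ is an affine function of $y=(y_1,\dots,y_{t-1})$ with nonnegative coefficients. Hence $y\mapsto g(y,\theta_t(y))$ belongs to $\mathcal F_{t-1}$.

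When every write of each variable $j$ is replaced by $X_j$, the parameter $\theta_t$ becomes $\theta_i(X)$, whatever the sources are. The induction hypothesis therefore gives

$$\mathbb Ef(y_1,\dots,y_t)=\mathbb Eg(y,\theta_t(y))\le\mathbb Ef(X_{i(1)},\dots,X_{i(t-1)},X_i'), \tag{6.2}$$

where $X_i'$ is a fresh draw from $P_{i,\theta_i(X)}$.

Now condition on $X_{\neg i}$. Then $X_i$ and $X_i'$ are independent and identically distributed, and the last integrand in (6.2) is a function in $\mathcal F_2$ of this pair. By (3.4), replacing $X_i'$ with $X_i$ can only increase the expectation. $\square$

The opposite comparison makes all writes independent.

**Proposition 6.2.** *Let $x^{(0)}=m$. For any schedule, let $Y_1,Y_2,\dots$ be independent with $Y_s\sim\nu^{(d(s))}_{i(s)}$. Then for every $t\ge n$,*

$$(Y_1,\dots,Y_t)\sqsubseteq(y_1,\dots,y_t). \tag{6.3}$$

*Proof.* For $t=n$ the two sides are equal. For $t>n$, take $f$ and $g$ as in the previous proof. Write $Y=(Y_1,\dots,Y_{t-1})$, and let $Y'$ be an independent copy of $Y$. Then

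$$\mathbb Ef(y_1,\dots,y_t)\ge\mathbb Eg(Y,\theta_t(Y))\ge\mathbb Eg(Y,\theta_t(Y')).$$

The first inequality is the induction hypothesis. The second applies (3.4) once for each source of write $t$.

All of these sources have depth at least $d(t)-1$. By Lemma 5.3, replacing their coordinates in $Y'$ with independent draws from the marginals of $\nu^{(d(t)-1)}$ can only decrease the expectation. By (5.3), the result is $\mathbb Ef(Y_1,\dots,Y_t)$. $\square$

### 6.2 Stability

If the inequalities in Lemma 5.1(1) were strict, a standard contraction argument would give stability. They need not be. For a Poisson log-linear model with an intrinsic prior, $v_i=1/J_{ii}$ and $\operatorname{diag}(v)W$ is a stochastic matrix. Contraction is then lost in the upper tail, and we use Proposition 6.1 to control that tail.

We couple two runs of the same schedule by generating each pair $y_s,y_s'$ from a common uniform variable through the quantile functions.

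**Theorem 6.3.** *Suppose each of the two initial states is either deterministic or distributed as $p$.*

*(1) There are numbers $\eta_k\to0$, independent of the schedule, such that $\mathbb E|y_s-y_s'|\le\eta_k$ whenever $d(s)\ge k$.*

*(2) For each $f\in\mathcal F_b$ there are numbers $\eta_k(f)\to0$, independent of the schedule, such that*

$$\mathbb E\big|f(y_{s_1},\dots,y_{s_b})-f(y'_{s_1},\dots,y'_{s_b})\big|\le\eta_k(f)$$

*whenever these writes all have depth at least $k$.*

*Proof.* We first bound the upper tails. Let $\beta\ge1$, and let $G(z)$ be the expectation of $(y_s)_+^\beta$ when $x^{(0)}=z$. The function $G$ is nonnegative, and it is increasing by Lemma 5.2. Proposition 6.1 gives

$$G(z)\,\mathbb P(X\ge z)\le\mathbb EG(X)\le\mathbb E(X_{i(s)})_+^\beta. \tag{6.4}$$

Each $\rho_i$ has support unbounded above, so $\mathbb P(X\ge z)>0$. Thus for either kind of initial state, every moment of $(y_s)_+$ is bounded uniformly over schedules and writes. Since $W\ge0$, it follows that

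$$\epsilon(M)\triangleq\sup\,\mathbb E\big[(\theta_s-M)_++(\theta_s'-M)_+\big]\to0\quad\text{as }M\to\infty,$$

where the supremum is over schedules and writes.

Let $D_s\triangleq\mathbb E|y_s-y_s'|$, $i=i(s)$ and $a_i\triangleq\Lambda_i''(M)$. Quantiles of $P_{i,\theta}$ increase with $\theta$, so for $s>n$ we have $D_s=\mathbb E|\Lambda_i'(\theta_s)-\Lambda_i'(\theta_s')|$. The slope of $\Lambda_i'$ is at most $a_i$ below $M$ and at most $v_i$ above $M$. Hence

$$D_s\le a_i\sum_jW_{ij}D_{\sigma(s,j)}+(v_i-a_i)\,\epsilon(M). \tag{6.5}$$

Put $c\triangleq\epsilon(M)/\min_j(Wr)_j$. By Lemma 5.1(1),

$$(v_i-a_i)\,\epsilon(M)\le c\,(v_i-a_i)(Wr)_i\le cr_i-ca_i(Wr)_i .$$

Substituting into (6.5) gives

$$D_s-cr_i\le a_i\sum_jW_{ij}\big(D_{\sigma(s,j)}-cr_j\big).$$

By Lemma 5.1(2), there are $u>0$ and $\gamma\in(0,1)$ with $\operatorname{diag}(a)Wu\le\gamma u$. With $C\triangleq\max_{j\le n}D_j/u_j$, induction on $s$ yields

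$$D_s\le cr_{i(s)}+C\gamma^{d(s)}u_{i(s)}.$$

None of these constants depends on the schedule. Letting the depth tend to infinity and then letting $M\to\infty$ proves (1).

For (2), let $M>0$, and write $y\wedge M$ and $y\vee M$ for the entrywise minimum and maximum. Because the increments of $f$ are nonnegative and nondecreasing, $f$ is Lipschitz on $(-\infty,M]^b$. For the same reason,

$$0\le f(y)-f(y\wedge M)\le f(y\vee M)-f(M\mathbf 1)\le C_f\,\big(1+\max_l\,(y_l)_+\big)^{\beta}\,\mathbb 1\{\max_ly_l>M\}$$

for constants $C_f$ and $\beta$ depending only on $f$. By (6.4), the expectation of the right side tends to zero uniformly as $M\to\infty$, for both runs. Applying (1) to the truncated vectors finishes the proof. $\square$

Using the slope bound $v_i$ everywhere in place of (6.5) also gives, for every write,

$$\mathbb E|y_s-y_s'|\le r_{i(s)}\max_{j\le n}\frac{\mathbb E|y_j-y_j'|}{r_j}. \tag{6.6}$$

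### 6.3 Sharp bounds over all schedules

We now combine the two comparisons with stability.

**Theorem 6.4.** *Let the model (3.1) be attractive and right-skewed, with finite moments, and let $f\in\mathcal F_n$.*

*(1) For every admissible schedule and every deterministic initial state,*

$$\mathbb E_{\rm MF}f\le L(f)\le\liminf_{t\to\infty}\mathbb Ef(x^{(t)})\le\limsup_{t\to\infty}\mathbb Ef(x^{(t)})\le\mathbb E_pf.$$

*(2) If $x^{(0)}=m$, then $\nu^{(k)}\sqsubseteq x^{(t)}\sqsubseteq p$ whenever all coordinates of $x^{(t)}$ have depth at least $k$.*

*(3) The bounds $L(f)$ and $\mathbb E_pf$ are optimal. Sequential Gibbs sampling has limit $\mathbb E_pf$, and the infimum of $\liminf_t\mathbb Ef(x^{(t)})$ over admissible schedules with bounded delays equals $L(f)$.*

*Proof.* A run started from $p$ satisfies the upper bound in (1), by Proposition 6.1. A run started from $m$ satisfies the lower bound, by Proposition 6.2 and Lemma 5.3. By Theorem 6.3, the expectations under these two runs differ from the expectation under any deterministic start by quantities tending to zero. This proves (1).

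In particular $f(m)\le L(f)\le\mathbb E_pf$ for all $f\in\mathcal F_n$, so $\delta_m\sqsubseteq p$. Hence Proposition 6.1 also applies to the run started from $m$, and (2) follows.

Sequential Gibbs sampling started from $p$ has distribution $p$ at all times. Theorem 6.3 then gives the first claim of (3).

For the second claim, fix $k$. We construct a schedule in generations. Generation $g\ge1$ has one write $(g,i,w)$ of variable $i$ for each word $w\in\{1,\dots,n\}^k$. This write reads neighbor $j$ from

$$\big(g-1,\;j,\;(i,w_1,\dots,w_{k-1})\big),$$

where a source in generation $0$ means the initial value. The schedule is admissible, and its delays are at most $2n^{k+1}$.

Let $t$ be the end of a generation $g>k$. Starting from a coordinate of $x^{(t)}$, follow sources backwards through variables $i_0,i_1,\dots,i_l$, with $l\le k$. The path ends at a write of $i_l$ in generation $g-l$ whose word begins with $(i_{l-1},\dots,i_0)$. The endpoint therefore determines the path. So the last $k$ levels of ancestors of $x^{(t)}$ form $n$ disjoint trees.

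Condition on all generations up to $g-k$. By Lemma 5.2, the conditional expectation of $f(x^{(t)})$ is a function $G$ of the leaves of these trees, and $G$ belongs to our class. For the run started from $m$, Proposition 6.1 gives

$$\mathbb Ef(x^{(t)})\le\mathbb E\,G\big((X_{i(s)})_{s\text{ a leaf}}\big).$$

Now consider the finite schedule consisting of these trees alone, with every leaf replaced by the initial value of its variable. Its roots have depth $k$. Started from $p$, it produces the right side above. Started from $m$, its roots have joint law $\nu^{(k)}$. Theorem 6.3(2) therefore gives

$$\mathbb Ef(x^{(t)})\le\mathbb E_{\nu^{(k)}}f+\eta_k(f)\le L(f)+\eta_k(f).$$

This holds at the end of every generation $g>k$, and the limit inferior does not depend on the initial state. Letting $k\to\infty$ completes the proof. $\square$

The worst asymptotic error that a schedule can cause in $f$ is thus exactly $\mathbb E_pf-L(f)$. The schedules that approach it need not be bulk-synchronous.

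Part (2) is a finite-time guarantee. If the sampler of [7] is initialized at $m$, then at every synchronization

$$0\le\mathbb E_pf-\mathbb Ef(x^{(t)})\le\mathbb E_pf-\mathbb E_{\rm MF}f\qquad\text{for all }f\in\mathcal F_n.$$

This holds for any number of processors and any number of inner iterations.

For an attractive Gaussian, $m$ is the true mean, and we recover the correctness of the Hogwild mean. For a Poisson log-linear model, Hogwild sampling can only overestimate the posterior mean log rates in the limit, and by no more than mean field inference does.

### 6.4 Binary variables

A binary variable is right-skewed only while its conditional probability is at most $1/2$, so binary models do not satisfy our standing assumption. The argument nevertheless applies if the conditional probabilities stay in that range, and it then gives an explicit rate.

**Proposition 6.5.** *Let each $\rho_i$ be counting measure on $\{0,1\}$. Suppose $W\ge0$ and $h_i+\sum_jW_{ij}\le0$ for all $i$. Then two coupled runs from any initial states in $[0,1]^n$ satisfy*

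$$\mathbb P(y_s\ne y_s')\le2^{-d(s)}. \tag{6.7}$$

*Theorem 6.4 holds for such initial states and for bounded increasing directionally convex functions on $[0,1]^n$, with $m$ any solution of (5.2).*

*Proof.* Only parameters $\theta\le0$ occur. On this range the logistic function $\Lambda'$ is increasing and convex. So

$$g(y,\theta)=(1-\Lambda'(\theta))f(y,0)+\Lambda'(\theta)f(y,1)$$

is increasing and directionally convex, which replaces Lemma 5.2. A solution of (5.2) exists by Brouwer's theorem. The ordering in Lemma 5.3 and the proofs of Propositions 6.1 and 6.2 are unchanged. It remains to prove (6.7), which replaces Theorem 6.3.

The coupling is monotone, so it suffices to compare the initial states $\mathbf 1$ and $\mathbf 0$. Let $\delta_k$ be the supremum of their disagreement probability over all schedules and all writes of depth $k$. Then $\delta_0=1$.

Fix a write $s$ of depth $k\ge1$. Let $G(z)$ be the mean of $y_s$ when the writes of depth one up to time $s$ are clamped to the vector $z$. Writes of greater depth never read initial values, so $G$ does not depend on the initial state. It is increasing and directionally convex.

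All conditional probabilities are at most $1/2$. Under the coupling, the writes of depth one therefore lie between $\mathbf 0$ and a vector $B$ of independent fair bits, each determined by that write's own uniform variable. The disagreement probability is at most $\mathbb EG(B)-G(\mathbf 0)$. Repeated use of (3.4) makes all the bits equal, so

$$\mathbb EG(B)-G(\mathbf 0)\le\tfrac12\big(G(\mathbf 1)-G(\mathbf 0)\big).$$

Clamping all writes of depth one to a common value amounts to treating them as initial values, which lowers every remaining depth by one. Hence $G(\mathbf 1)-G(\mathbf 0)\le\delta_{k-1}$, and so $\delta_k\le\delta_{k-1}/2$. $\square$

These models can be far outside Dobrushin's condition. On a $\Delta$-regular graph with $h_i=-\sum_jW_{ij}$, the total influence approaches $\Delta/2$ as the couplings grow. Even so, after $\lceil\log_2(n/\epsilon)\rceil$ outer iterations, any two runs are within $\epsilon$ in total variation.

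## 7 Exact local block samples

We now fix a partition of the variables and suppose that each processor draws an exact conditional sample of its block between synchronizations. Write $W=W_{\rm bd}+A$, where $W_{\rm bd}$ is block diagonal and $A$ holds the cross-processor couplings. As in [7, 18], consider the lifted model

$$\widetilde p(dx,dx')\propto\exp\Big\{\tfrac12x^{\mathsf T}W_{\rm bd}x+\tfrac12x'^{\mathsf T}W_{\rm bd}x'+x^{\mathsf T}Ax'+h^{\mathsf T}(x+x')\Big\}\prod_i\rho_i(dx_i)\rho_i(dx_i'). \tag{7.1}$$

**Lemma 7.1.** *For any attractive model (3.1), $\widetilde p$ is normalizable and has finite moments. Its $x$-marginal $p_{\rm Hog}$ is the unique stationary distribution of exact-block Hogwild sampling. In stationarity, two consecutive states have joint law $\widetilde p$.*

*Proof.* We use the sorting argument of [19]. Let $w(x)\triangleq\exp\{\frac12x^{\mathsf T}Wx+h^{\mathsf T}x\}$. Both $x_ix_j+x_i'x_j'$ and $x_ix_j'+x_i'x_j$ are at most

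$$(x_i\vee x_i')(x_j\vee x_j')+(x_i\wedge x_i')(x_j\wedge x_j').$$

So the exponential in (7.1) is at most $w(x\vee x')\,w(x\wedge x')$. This is in turn at most the sum of $w(x)w(x')$ over the $2^n$ ways of exchanging coordinates between $x$ and $x'$. Exchanges preserve both the reference measure and the Euclidean norm, which proves the first claim.

The Hogwild transition kernel is $\widetilde p(dx'\mid x)$, and $\widetilde p$ is symmetric in $x$ and $x'$. This gives stationarity and the joint law. Uniqueness holds because the kernel has a positive density with respect to $\prod_i\rho_i$. $\square$

### 7.1 Comparison with belief propagation

A fixed point of loopy belief propagation is a family of positive finite messages satisfying

$$M_{j\to i}(x_i)\propto\int e^{W_{ij}x_ix_j+h_jx_j}\prod_{l\sim j,\ l\ne i}M_{l\to j}(x_j)\,\rho_j(dx_j).$$

Its beliefs are $b_i(dx_i)\propto e^{h_ix_i}\prod_{j\sim i}M_{j\to i}(x_i)\,\rho_i(dx_i)$.

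We use Lorentz's inequality [11, 15] in the following form. Among integrable random vectors with given marginals, the expectation of a Lipschitz supermodular function is maximized when all coordinates are quantile transforms of one uniform variable. Directionally convex functions are supermodular.

**Theorem 7.2.** *Let the model be attractive and right-skewed.*

*(1) For all $f\in\mathcal F_n$, we have $L(f)\le\mathbb E_{p_{\rm Hog}}f\le\mathbb E_pf$.*

*(2) For every belief propagation fixed point whose beliefs are probability measures with finite means, the marginals satisfy*

$$b_i\sqsubseteq(p_{\rm Hog})_i\sqsubseteq p_i\qquad\text{for all }i.$$

*Proof.* Each copy of variable $i$ in $\widetilde p$ is adjacent to exactly one copy of each neighbor of $i$. Sequential Gibbs sampling on $\widetilde p$, started from $(m,m)$, is therefore a run of Algorithm 1 for $p$ started from $m$. After $k$ sweeps, Propositions 6.1 and 6.2 place the law of its $x$-half between $\nu^{(k)}$ and $p$. The model $\widetilde p$ is itself attractive and right-skewed, so Theorem 6.4(3) shows that the expectation of $f$ converges to $\mathbb E_{p_{\rm Hog}}f$. This proves (1).

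For (2), it suffices to show that $b_i\sqsubseteq p_i$ in every attractive right-skewed model. Indeed, copying the messages gives a fixed point for $\widetilde p$ with the same beliefs, and the marginals of $\widetilde p$ are those of $p_{\rm Hog}$. By monotone convergence, we need only consider Lipschitz $\psi\in\mathcal F_1$.

Take the tree of nonbacktracking walks of length at most $k$ from $i$. Copy the potentials of $p$ onto it, and supply the fixed-point messages along the missing edges at level $k$. By the fixed-point equations, every copy of a variable $j$ has marginal $b_j$ in this tree model. At levels below $k$, the conditional distributions have the form (3.2).

Draw $Y$ from the tree model, and run $k$ sequential Gibbs sweeps over the levels below $k$. The root still has law $b_i$. Hence $\mathbb E_{b_i}\psi=\mathbb EG(Y)$, where $G$ is the expected final value of $\psi$ at the root as a function of the starting configuration. By Lemmas 5.1 and 5.2, $G$ is Lipschitz, increasing and directionally convex.

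Let $Y_j^*$ be the quantile transform with law $b_j$ of a single uniform variable. By Lorentz's inequality, replacing the starting value of every copy of $j$ with $Y_j^*$ can only increase $\mathbb EG$. After this replacement, the sweeps form a run of Algorithm 1 started from $Y^*$, and the final write $y_s$ at the root has depth at least $k$.

Couple this run with the run $y'$ started from $m$. Proposition 6.1 gives

$$\mathbb E_{b_i}\psi\le\mathbb E\psi(y_s)\le\mathbb E_{p_i}\psi+\operatorname{Lip}(\psi)\,\mathbb E|y_s-y_s'|.$$

Conditionally on $Y^*$, the last expectation tends to zero as $k\to\infty$, by Theorem 6.3. By (6.6), it is bounded by a constant times $\|Y^*-m\|$, which is integrable. Dominated convergence completes the proof. $\square$

### 7.2 A bound from the other side

In the Gaussian case, [7] corrects the Hogwild covariance by adding the lag-one autocovariance to it. An equivalent procedure is to run the sampler at twice the temperature and average two consecutive states. In the models of Lemma 3.1, this procedure errs in the direction opposite to ordinary Hogwild sampling.

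**Proposition 7.3.** *Let $p$ satisfy the hypotheses of Lemma 3.1. Let $x,x'$ be consecutive stationary states of exact-block Hogwild sampling for the density proportional to $p^{1/2}$. Then $(x+x')/2$ stochastically dominates $p$, and its law is exactly $p$ when $p$ is Gaussian. In particular,*

$$\mathbb E_{p_{\rm Hog}}f\le\mathbb E_pf\le\mathbb Ef\big(\tfrac12(x+x')\big)\qquad\text{for all }f\in\mathcal F_n. \tag{7.2}$$

*Proof.* Since $p$ is log-concave, $p^{1/2}$ is integrable with finite moments, and Lemma 7.1 applies to it. Let $V_i(z)\triangleq\frac12J_{ii}z^2+\ell_i(z)$. Substitute $x=z+u$ and $x'=z-u$ in the lift of $p^{1/2}$. The density of $z$ is then proportional to $p(z)R(z)$, where

$$R(z)\triangleq\int_{|u_i|<z_i-c_i}\exp\Big\{\tfrac12u^{\mathsf T}(W_{\rm bd}-A)u-\tfrac12\sum_i\big[V_i(z_i+u_i)+V_i(z_i-u_i)-2V_i(z_i)\big]\Big\}\,du.$$

Each bracket is nonincreasing in $z_i$ because $V_i'$ is concave. The domain of integration grows with $z$. Hence $R$ is nondecreasing, and in the Gaussian case it is constant.

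The density $p$ is log-supermodular, so nondecreasing functions are nonnegatively correlated under it, by the FKG inequality [9]. Reweighting by $R$ therefore cannot lower the expectation of a bounded nondecreasing function. This is the claimed domination, and (7.2) follows using Theorem 7.2. $\square$

The stationary expectations of two Hogwild samplers thus bracket the true expectation. For non-Gaussian models the bracket need not close, even when $A=0$.

### 7.3 Necessity of skewness

Finally, we show that the direction of the error in Theorem 6.4 is determined by skewness. Three variables suffice.

**Proposition 7.4.** *Let $\rho$ be a measure, not concentrated at one point, with $\int e^{\delta z^2}\rho(dz)<\infty$ for some $\delta>0$. Fix $\theta\in\mathbb R$. Consider the model on a triangle with $\rho_i=\rho$, couplings $W_{ij}=\epsilon$, and fields $h_i=\theta-2\epsilon\Lambda'(\theta)$. With one variable per processor, as $\epsilon\downarrow0$,*

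$$\mathbb E_px_1-\mathbb E_{p_{\rm Hog}}x_1=\epsilon^3\,\Lambda'''(\theta)\,\Lambda''(\theta)^2+\mathcal O(\epsilon^4). \tag{7.3}$$

*Proof.* Let $z_i\triangleq x_i-\Lambda'(\theta)$. The target is a product of copies of $P_\theta$, reweighted by $\exp\{\epsilon\sum z_iz_j\}$, where the sum is over the edges of the triangle. The lift (7.1) has the same form on a six-cycle.

Both means are analytic near $\epsilon=0$. The coefficient of $\epsilon^b/b!$ is a sum, over ordered lists of $b$ edges, of the joint cumulant of $z_1$ and the corresponding edge products. Such a cumulant vanishes unless the edges and the root form a connected graph. It also vanishes if some vertex other than the root occurs exactly once.

For $1\le b\le3$, the remaining possibilities are:

- an edge at the root, used two or three times;
- a two-edge path from the root, with its far edge used twice;
- the triangle.

The first two contribute equally on both graphs. The third occurs only in the target, where it contributes $\epsilon^3\,\mathbb Ez_1^3\,\mathbb Ez_2^2\,\mathbb Ez_3^2$. $\square$

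Combining this with Theorem 6.4 gives a characterization for base measures $\rho$ as in the proposition. Limiting Hogwild means never exceed the true means, over all admissible schedules and all attractive models built from $\rho$, if and only if $\Lambda'''\ge0$. They are always correct if and only if $\Lambda'''\equiv0$, that is, if and only if $\rho$ is Gaussian.

## 8 Summary

We have analyzed Hogwild Gibbs sampling for attractive right-skewed models with finite moments, under schedules that do not depend on the sampled values. We showed that:

1. The sampler forgets its initial state under every admissible schedule, without strict diagonal dominance (Theorem 6.3).
2. Increasing directionally convex expectations lie between their mean field and true values in the limit, with an exactly identified worst case (Theorem 6.4). The same holds for attractive binary models whose conditional probabilities are at most $1/2$ (Proposition 6.5).
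3. With exact local block samples, the marginals lie between those of finite-mean belief propagation fixed points and the true ones (Theorem 7.2). For the models of Lemma 3.1, a second Hogwild sampler bounds the truth from the other side (Proposition 7.3).
4. The skewness condition is necessary for the one-sided bound (Proposition 7.4).

The results do not cover frustrated interactions, conditionals of mixed skewness, or collapsed topic models. Theorem 6.3 also gives no explicit rate when diagonal dominance is only weak. Proposition 6.1 uses only that Gibbs updates preserve a class of functions satisfying (3.4), so other such classes would give comparison theorems for other models.
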